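# On the Synthesis of Finite-State Machines from Random Samples of Their Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask for which values of $k$ the $k$-tails construction of Biermann and Feldman realizes a finite-state function exactly when its sample consists of $m$ independent random strings. For a fixed deterministic probabilistic automaton that generates the infinite domain of the function, these values form an interval, and we find the almost sure limits of its endpoints divided by $\ln m$. We do this for input–output pairs and, under a branching condition, for complete traces. The interval can remain empty however large the sample becomes. For total functions with strongly connected minimal machines, sampled with two or more equally likely letters and geometric lengths, the criterion is a single inequality involving the nonsynchronizing words (for pairs) or the nonhoming words (for traces). When the inequality for pairs is strictly reversed, we also find the best error exponent over all $k$.

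**Index Terms**—Finite-state machines, inference, $k$-tails, random samples, statistical consistency, synchronizing words.

## I. Introduction

Biermann and Feldman [2] synthesize a machine from a finite sample $S$ of a function $f$ by identifying strings whose sampled continuations of length at most $k$ agree. They prove that the machine computes $f$ when $k$ is suitably chosen and $S$ has a prescribed shape. Their method, now called $k$-tails, is commonly applied to logs of observed behavior [8], which have no such shape. This note asks what happens when $S$ is random. Is there a value of $k$ that gives the correct machine, and where does it lie?

We show that the correct values lie between two thresholds, and we determine both to first order in $\ln m$, where $m$ is the sample size. The thresholds may occur in the wrong order. For instance, the parity function on two letters is recovered with $k=0$ from the seven strings of length at most 2. Suppose instead that it is sampled on strings with uniform letters and geometric lengths. If the mean length is at least 1, the probability that *any* $k$ recovers it tends to zero as $m$ grows. If the mean length is less than 1, a suitable multiple of $\ln m$ succeeds.

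The closest statistical studies of the method are those of Cohen and Maoz [7] and Busany and Maoz [3]. They fix $k$ and assess whether a sample represents the $k$-tails model of a larger log, which is a different matter from whether the model computes $f$. The dependence of size and accuracy on $k$ is studied in [4] and [6]. Other merging rules, which use frequencies, are known to converge [5]. We know of no earlier determination of the values of $k$ that are correct for a random sample.

Several tools are borrowed. The upper threshold is a fill-up level of the kind studied by Pittel [11]. Synchronization rates were expressed as spectral radii by Travers and Crutchfield [12]. The three constraints in our formula for traces follow the theory of sequence matching of Arratia and Waterman [1] and Dembo, Karlin, and Zeitouni [9]. The main additional difficulty is that a wrong computation may be pieced together from many sampled strings.

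Section II defines the sampling models and finds the upper threshold. Sections III and IV find the lower threshold for input–output pairs and for traces. Section V gives explicit criteria and the error exponent.

## II. The Machine $M_S^{(k)}$ for a Random Sample

Let $f$ be a partial function from $X^*$ to $Y$ with infinite domain. It is computed by a complete deterministic machine $M$, not necessarily minimal, whose $q$ states are all reachable from the initial state $s_0$. Write $\Lambda$ for the empty string, $sw$ for the state reached from $s$ by $w$, and $f_s$ for the function computed from $s$. When values are compared, "undefined" counts as a value.

A state $s$ is *dead* if $f_s$ is nowhere defined, and *live* otherwise. It is *deep* if it is reached by infinitely many strings, or equivalently by one of length at least $q$. A *witness* for $(s,t)$ is a string $z$ such that $f_s(z)$ is defined and differs from $f_t(z)$. A shortest witness visits no pair of states twice, so its length is less than $q^2$.

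Let $S$ be a finite set of pairs $(x,f(x))$. The *tail* of $u\in X^*$ is

$$T(u)=\{(z,y)\mid |z|\le k,\ (uz,y)\in S\}.$$

A string is said to be in $S$, or in a tail, if it is the first coordinate of a member. The machine $M_S^{(k)}$ of [2] has the tails as states, initial state $T(\Lambda)$, and a transition on $a$ from $T(u)$ to $T(ua)$ for every $u\in X^*$ and $a\in X$. A run outputs $y$ if its last state contains $(\Lambda,y)$.

Call the machine *sound* if every output on every input $x$ equals $f(x)$. Call it *complete* if it outputs $f(x)$ whenever this is defined, and *exact* if it is both sound and complete. Increasing $k$ can only remove outputs, and for large $k$ the machine computes just $S$ [2, Theorems 2 and 3]. Let $k_-$ be the least sound value and $k_+$ the greatest complete value, or $-1$ if there is none. Then

$$M_S^{(k)}\text{ is exact if and only if }k_-\le k\le k_+.$$

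*Lemma 1:* Let $T_0,\dots,T_n$ be a run on $a_1\cdots a_n$. If $|z|+j\le k$, then $(z,y)\in T_{i+j}$ if and only if $(a_{i+1}\cdots a_{i+j}z,y)\in T_i$.

*Proof:* For $j=1$ this follows from the definition of a transition. The rest is induction.

A string $v$ is *deficient* if, for some $z$ with $|z|<q^2$, the value $f(vz)$ is defined but $vz$ is not in $S$.

*Lemma 2:* Let $k\ge q^2$, and let a run $T_0,\dots,T_n$ on $x=a_1\cdots a_n$ output $y\ne f(x)$. Then there are $i<n-k$ and strings $u,v$ with tail $T_i$ such that $a_{i+1}\cdots a_n$ is a witness for $(s_0v,s_0u)$, and $v$ is deficient.

*Proof:* For $j<n$ choose $v_j$ with $T(v_j)=T_j$ and $T(v_ja_{j+1})=T_{j+1}$. Put $u_0=\Lambda$ and $u_{j+1}=v_ja_{j+1}$. Then $f(u_n)=y$. Let $i<n$ be the largest index with $f(u_ia_{i+1}\cdots a_n)\ne y$, and put $u=u_i$, $v=v_i$, and $z=a_{i+1}\cdots a_n$. By maximality, $f(vz)=y$.

If $|z|\le k$, Lemma 1 gives $(z,y)\in T(u)$, a contradiction. Finally, a shortest witness cannot belong to the common tail of $u$ and $v$, so $v$ is deficient.

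We next define the source. At each live state $s$ it either stops or, with probability $p(s,a)$, emits $a$ and moves to $sa$. We require that $p(s,a)>0$ exactly when $sa$ is live, and that a stop can be reached from every live state. A *draw* is a string emitted from $s_0$. The sample $S$ is formed from the first $m$ members of an infinite sequence of independent draws, in one of two ways.

*Examples:* Each draw $x$ contributes $(x,f(x))$. The source can stop at $s$ exactly when $f_s(\Lambda)$ is defined.

*Traces:* Each draw contributes $(x,f(x))$ for all its prefixes $x$. Here the domain of $f$ is prefix-closed. We also impose the *branching condition* that every cycle of live states contains a state at which two different letters can be emitted. This holds if $f$ is total and $|X|\ge2$, and also if every trace ends with an end marker.

Let $\pi_s(w)$ be the probability that the string emitted from $s$ begins with $w$, and put $\pi=\pi_{s_0}$. There are positive constants $K,g,G$ such that, for live $s$,

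$$\sum_{|w|=n}\pi_s(w)\le Ke^{-gn},\qquad \pi_s(w)\ge e^{-G|w|}\ \text{ if $sw$ is live}.\tag{1}$$

Let $\alpha>0$ be the largest mean value of $\ln(1/p(s,a))$ around a cycle of live states. For live $s$ put

$$d(s)=\inf\Big\{\beta>0\ \Big|\ \sum_{u:\,s_0u=s}\pi(u)^\beta<\infty\Big\}.$$

By (1), $d(s)\le1$. Also $d(s)\le d(t)$ if the live state $t$ is reachable from $s$.

Throughout, $\kappa$ denotes a positive constant independent of $m$, whose value may change. *Eventually* means "with probability one, for all large $m$." An event is *overwhelming* if it fails with probability $O(\exp(-m^\delta))$ for some $\delta>0$. Overwhelming events hold eventually.

Define $\tau$ by letting $e^\tau$ be the least power of 2 that is at least $m$. Markov's inequality and the Borel–Cantelli lemma, applied along the powers of 2, give the following *first moment rule*. Suppose a kind of configuration of draws is specified in terms of $\tau$, and its expected number among the first $e^\tau$ draws is $O(e^{\theta\tau})$. Then for each $\theta'>\theta$, its number among the first $m$ draws is eventually at most $e^{\theta'\tau}$. If $\theta<0$, that number is eventually zero.

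Fix $0<\epsilon<1$. Call $u$ *light* if $0<\pi(u)\le e^{-(1-\epsilon)\tau}$, and put

$$\ell=\lfloor\epsilon\tau/(4G)\rfloor,\qquad L=\lceil2\epsilon\tau/g\rceil .$$

For large $m$, light strings lead to deep states. Moreover,

$$e^\tau\sum_{u\text{ light},\ s_0u=s}\pi(u)=O\big(e^{(d(s)+2\epsilon)\tau}\big).\tag{2}$$

To see this, let $\beta=d(s)+\epsilon$. If $\beta\ge1$, use (1). Otherwise use $\pi(u)\le\pi(u)^\beta e^{-(1-\epsilon)(1-\beta)\tau}$.

*Lemma 3:* In either model there is a constant $B$ such that the following hold eventually.

1. If $\pi(u)>0$ and $u$ is not light, then $uz$ is in $S$ whenever $|z|\le2\ell$ and $f(uz)$ is defined.
2. If $u$ is light, at most $B$ draws begin with $u$ and continue for $L$ or more letters.
3. If $v$ is deficient, then $v$ is light, and at most $B$ draws begin with $v$ and continue for $\ell$ or more letters.

*Proof:* The strings $uz$ in part 1 have $\pi(uz)\ge e^{-(1-\epsilon/2)\tau}$. There are $O(e^\tau)$ of them, since $\sum_x\pi(x)<\infty$. Each is missed with probability at most $\exp(-\kappa e^{\epsilon\tau/2})$, so part 1 is overwhelming.

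For part 2, the expected number of choices of a light $u$ and $B+1$ such draws is at most

$$\sum_{u\text{ light}}\big(e^\tau\pi(u)Ke^{-2\epsilon\tau}\big)^{B+1}=O\big(e^{(1-B\epsilon)\tau}\big).$$

Take $B>1/\epsilon$ and use the first moment rule. For part 3, apply parts 1 and 2 with a positive $\epsilon'<\min(\epsilon,g\epsilon/(8G))$ in place of $\epsilon$, and enlarge $B$.

**Theorem 1:** In either model, $k_+/\ln m\to1/\alpha$ almost surely.

*Proof:* Let $\varphi$ be the largest integer such that $S$ contains every string of the domain of length at most $\varphi$. By Lemma 1, an input of length at most $k$ receives an output only if it is in $S$. Hence $k_+\le\varphi$.

The converse is essentially [2, Theorem 4]. Let $k\le\varphi-q$, and let $u_s$ be a shortest string leading to $s$. The tails of $u_s$ and $u_sa$ are the restrictions of $f_s$ and $f_{sa}$ to lengths at most $k$. Thus $M_S^{(k)}$ can imitate every run of $M$, and $k_+\ge\varphi-q$.

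Decomposing a walk into cycles and a simple path shows that $\pi(x)\ge\kappa e^{-\alpha|x|}$ on the domain. By Lemma 3, eventually $\varphi\ge(1-2\epsilon)\tau/\alpha$. Repeating a cycle of mean $\alpha$ gives a string $x$ of the domain with $|x|=(1+\epsilon)\tau/\alpha+O(1)$ and $\pi(x)=O(e^{-(1+\epsilon)\tau})$. By the first moment rule, $x$ is eventually missing from $S$. Since $\epsilon$ is arbitrary, the theorem follows.

The next two lemmas will supply wrong identifications. A *frontier* is a prefix-free set of strings $u$ with $\kappa/m\le\pi(u)\le1/m$. A member is *solitary* if exactly one of the $m$ draws begins with it. Given which draws begin with which members, the continuations of the solitary members are independent, and each is distributed as a string emitted from the corresponding state.

*Lemma 4:* If $0<\beta<d(s)$, then for large $m$ there is a frontier of at least $m^\beta$ strings leading to $s$. Two such frontiers, for given states and exponents, can be chosen disjoint and with prefix-free union. In any frontier whose size is at least a positive power of $m$, it is overwhelming that a fraction at least $\kappa$ of the members are solitary.

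*Proof:* Take $\beta<\beta'<\beta''<d(s)$. Every walk from $s_0$ to $s$ is a simple path with closed walks inserted at its vertices. So there is a state $r$, from which $s$ is reachable, with $\sum_{ry=r}\pi_r(y)^{\beta''}=\infty$. Since $\pi_r(y)\le Ke^{-g|y|}$, there is then an $n\ge1$ with

$$\sum_{|y|=n,\ ry=r}\pi_r(y)^{\beta'}\ge1.\tag{3}$$

Start with one string $u_0$ leading to $r$. Repeatedly replace any string $u$ having $\pi(u)>1/m$ by all the strings $uy$, with $y$ as in (3). The process terminates in a frontier, and the sum of $\pi(u)^{\beta'}$ never decreases. The frontier therefore has at least $(m\pi(u_0))^{\beta'}$ members. Append a fixed string leading from $r$ to $s$.

Given two frontiers with constant $\kappa$, a member of one is prefix-comparable with at most $1/\kappa$ members of the other. Keep a fraction $\kappa/2$ of the smaller frontier, and delete from the larger all members comparable with those kept. Both lose only a constant factor, which the slack $\beta'>\beta$ absorbs.

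Finally, let $U$ be a frontier. If the number of draws is Poisson with mean $m$, its members are solitary independently, each with probability bounded below. Chernoff's bound gives failure probability at most $e^{-\kappa|U|}$. Conditioning on exactly $m$ draws multiplies this by $O(\sqrt m)$.

*Lemma 5:* Suppose each of $n$ independent trials yields each of $N$ mutually exclusive outcomes with probability at least $\xi$. With probability at least $1-e^{-nN\xi/16}$, at least $\min(N/2,nN\xi/4)$ different outcomes occur.

*Proof:* Until $N/2$ outcomes have occurred, each trial gives a new one with conditional probability at least $N\xi/2$. Compare with a binomial variable and apply Chernoff's bound.

## III. The Exact Realization of $f$ from Examples

Let $D$ be the directed graph whose vertices are the pairs $(s,t)$ of deep states that have a witness. It has an edge with label $a$ and weight $p(s,a)$ from $(s,t)$ to $(sa,ta)$ whenever both are vertices. For a deep live state $s$, consider the part of $D$ reachable from vertices with first coordinate $s$. Let $\rho(s)$ be the spectral radius of its weighted adjacency matrix, or 0 if this part is empty. By (1), $\rho(s)<1$.

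Call $z$ *ambiguous* if $f_s(z)\ne f_t(z)$ for some deep states $s,t$. Let $\sigma_s(n)$ be the probability that the string emitted from $s$ is ambiguous and has length at least $n$. Every such string labels a walk in $D$ from some $(s,t)$. Conversely, the label of any walk from $(s,t)$ extends to a witness by fewer than $q^2$ letters. Thus $\sigma_s(n)$ is within constant factors of the total weight of these walks of length $n$. The Perron–Frobenius theorem gives

$$\kappa\rho(s)^n\le\sigma_s(n)\le(n+1)^{O(1)}\rho(s)^n\qquad(n\ge q^2).\tag{4}$$

A run may change from one sampled string to another at every step. In particular, it might work its way back from light strings to well-sampled ones, where all continuations are available. The next lemma shows that it cannot do so after a wrong identification.

*Lemma 6:* In the example model, let $k=\lceil c\tau\rceil$ with $c>2\epsilon/g+\epsilon/(2G)$. Eventually, for every input that receives a wrong output, the last $k$ letters form an ambiguous string $z'$, and $v'z'$ is a draw for some light $v'$.

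*Proof:* Assume the conclusions of Lemma 3 and that $m$ is large, so that $L+2\ell\le k$. Call a tail *thin* if it has at most $B$ strings with lengths in $[\ell,2\ell]$. We need two observations.

a) If $T(w)$ is thin and $f_{s_0w}$ has infinite domain, then $w$ is light. Indeed, the lengths occurring in an infinite regular set include an infinite arithmetic progression, and there are only finitely many functions $f_s$. If $w$ were not light, part 1 of Lemma 3 would put more than $B$ strings with lengths in $[\ell,2\ell]$ into $T(w)$.

b) A thin tail $T(w)$ has at most $B$ strings of length $L$ or more. If it has any, the domain of $f_{s_0w}$ is infinite because $L\ge q$. Then a) and part 2 of Lemma 3 apply.

Now take a wrong run $T_0,\dots,T_n$, with $i,u,v$ as in Lemma 2. By part 3 of Lemma 3, $T_i$ has at most $B$ strings of length $\ell$ or more. We show by induction that $T_j$ is thin for all $j\ge i$.

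*Case 1:* If $j\le i+L$, Lemma 1 maps the strings of $T_j$ with lengths in $[\ell,2\ell]$ injectively to strings of $T_i$ of length at least $\ell$.

*Case 2:* If $j>i+L$, it maps them injectively to strings of $T_{j-L}$ of length at least $L$. There are at most $B$ of these, by the induction hypothesis and b).

In particular $T_{n-k}$ is thin. It contains the suffix $z'$ by Lemma 1. So any $v'$ with this tail is light by a), and $v'z'$ is a draw.

It remains to show that $z'$ is ambiguous. If $M$ has a dead state, it has a deep dead state, which disagrees with $s_0v'$ on $z'$. If $M$ has no dead state, every $f_s$ has infinite domain. Then $u$ and $v$ are light by a), and the states reached by $ua_{i+1}\cdots a_{n-k}$ and $va_{i+1}\cdots a_{n-k}$ are deep. They disagree on $z'$ by Lemma 2.

**Theorem 2:** In the example model, almost surely,

$$\frac{k_-}{\ln m}\to c_{\rm ex}=\max_{s\text{ deep and live}}\frac{d(s)}{\ln(1/\rho(s))},$$

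where a term with $\rho(s)=0$ is zero.

*Proof:* Let $c>c_{\rm ex}$ and $k=\lceil c\tau\rceil$. By (2), the expected number of draws of the form $v'z'$ in Lemma 6 is

$$O\Big(\sum_{s\text{ deep and live}} e^{(d(s)+2\epsilon)\tau}\sigma_s(k)\Big).\tag{5}$$

For small $\epsilon$ this decays exponentially in $\tau$, by (4). Eventually there is no such draw, and the machine is sound.

Now let $0<c<c_{\rm ex}$ and $k=\lceil c\tau\rceil$. Choose $s$ and $\beta$ with $c\ln(1/\rho(s))<\beta<d(s)$. By Lemma 4 and (4), it is overwhelming that some solitary $v$ leading to $s$ has an ambiguous continuation $z$ with $|z|>k$. Then $T(v)$ is empty.

Choose a deep state $t$ with $f_t(z)\ne f_s(z)$, and a string $u$ that leads to $t$ and is longer than every draw. Then $T(u)$ is also empty. The machine can read $u$, arrive at $T(u)=T(v)$, and then follow the draw $vz$. It outputs $f(vz)\ne f(uz)$ on input $uz$, so it is not sound. This proves the theorem.

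Implementations often keep the transition from $T(u)$ to $T(ua)$ only when $ua$ is a prefix of a draw. Theorems 1 and 2 hold for that version as well, provided the live states are strongly connected and every letter occurs in the domain. Deleting transitions preserves soundness and incompleteness, and the transitions needed in Theorem 1 survive when $k\ge q$. Only the last construction must be changed.

All $d(s)$ are now equal, and every live state emits a string longer than $k$ with probability at least $\kappa\sigma_s(k+1)$. Hence for every live $t$ we may take $u$ solitary with a continuation longer than $k$. If there is a dead state, choose live $s',t$ and a letter $a$ with $s'a$ live and $ta$ dead. Use $s'$ in place of $s$, with continuations that begin with $a$.

## IV. The Exact Realization of $f$ from Traces

For traces the empty tail leads only to itself and gives no output, so the two versions of the machine agree. Errors now arise when two different states happen to be followed by the same $k$ letters and outputs.

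Let $D'$ be the subgraph of $D$ induced by the pairs $(s,t)$ with $f_s(\Lambda)=f_t(\Lambda)$. Both states of such a pair are live. Let $\nu$ be a nonnegative vector indexed by the edges of $D'$. For an edge $e$ with label $a_e$ leaving $(s_e,t_e)$, let $\bar\nu(e)$ be the sum of $\nu$ over all edges leaving that vertex. Define

$$|\nu|=\sum_e\nu(e),\qquad H(\nu)=\sum_e\nu(e)\ln\frac{\bar\nu(e)}{\nu(e)},$$

$$C_1(\nu)=\sum_e\nu(e)\ln\frac1{p(s_e,a_e)},\qquad C_2(\nu)=\sum_e\nu(e)\ln\frac1{p(t_e,a_e)},$$

where terms with $\nu(e)=0$ vanish. These functions are nonnegative, continuous, and homogeneous of degree one.

Call $\nu$ a *flow from $(s,t)$* if inflow equals outflow at every vertex, and a single walk starting at $(s,t)$ uses every edge in the support of $\nu$. Such a flow is *feasible* if it meets the following conditions.

*Condition 1:* $C_1(\nu)-H(\nu)\le d(s)$.

*Condition 2:* $C_2(\nu)-H(\nu)\le d(t)$.

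*Condition 3:* $C_1(\nu)+C_2(\nu)-H(\nu)\le d(s)+d(t)$.

Let $c_{\rm tr}$ be the supremum of $|\nu|$ over all feasible flows from all vertices, or 0 if $D'$ is empty. The *type* of a walk is its vector of edge counts. If a walk from $(s,t)$ has type $N$ and label $w$, then $\pi_s(w)=e^{-C_1(N)}$ and $\pi_t(w)=e^{-C_2(N)}$. The next lemma is the standard count of types, adapted to a graph that need not be strongly connected.

*Lemma 7:* At most $e^{H(N)}$ walks from a given vertex have type $N$. If $\nu$ is a flow from $(s,t)$, there are types $N=\tau\nu+o(\tau)$ shared by at least $e^{\tau H(\nu)-o(\tau)}$ walks from $(s,t)$.

*Proof:* A walk is determined by the order in which it uses the edges leaving each vertex. The resulting product of multinomial coefficients is at most $e^{H(N)}$.

The support of a flow is a disjoint union of strongly connected pieces, with restrictions $\nu_j$. From a fixed vertex of piece $j$, run the Markov chain with probabilities $\nu(e)/\bar\nu(e)$ for $\lfloor\tau|\nu_j|\rfloor$ steps. By the ergodic theorem, the type is $\tau\nu_j+o(\tau)$ with probability tending to one. Each such walk has probability $e^{-\tau H(\nu_j)+o(\tau)}$. There are polynomially many types, so one of them is shared by at least $e^{\tau H(\nu_j)-o(\tau)}$ walks. Join the pieces by fixed paths of bounded length, in the order in which the walk from $(s,t)$ first visits them. This proves the lemma.

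Lemma 7 and (1) imply

$$C_j(\nu)-H(\nu)\ge g|\nu|\qquad(j=1,2)\tag{6}$$

for every flow. In particular $c_{\rm tr}$ is finite.

**Theorem 3:** In the trace model, with its branching condition, $k_-/\ln m\to c_{\rm tr}$ almost surely.

*Proof:* Let $c>c_{\rm tr}$ and $k=\lceil c\tau\rceil$. There is a $\delta>0$ such that, for large $\tau$ and every walk of length $k$ from any $(s,t)$, the normalized type $N/\tau$ violates one of Conditions 1–3 by at least $\delta$. Otherwise a subsequence of these vectors, with a common starting vertex, would converge to a vector $\nu$ with $|\nu|=c$ that meets all three. Its inflows and outflows would be equal, and its support would lie in that of one of the walks. It would thus be a feasible flow, contrary to $c>c_{\rm tr}$.

Choose $\epsilon<\min(1,\delta/4,Gc)$, assume the conclusions of Lemma 3, and suppose there is a wrong run. Take $i,u,v$ from Lemma 2, and put $s=s_0v$, $t=s_0u$, and $w=a_{i+1}\cdots a_{i+k}$. The tail $T_{i+k}$ is not empty, so it contains $\Lambda$. By Lemma 1, $w$ and all its prefixes belong to $T(u)=T(v)$.

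The string $v$ is light, and by part 3 of Lemma 3 its tail has at most $B$ pairwise prefix-incomparable strings of length $\ell$ or more. We claim that $u$ is light too. By the branching condition, the path of $w$ from $t$ offers an alternative letter at $\lfloor\ell/q\rfloor$ or more of the positions $\ell,\dots,2\ell-1$. These alternatives give pairwise incomparable strings with lengths in $[\ell,2\ell]$. If $u$ were not light, part 1 of Lemma 3 would put them all in $T(u)$, which is impossible for large $m$.

Thus $u$ and $v$ are light, $w$ labels a walk in $D'$ from $(s,t)$, and $uw$ and $vw$ are prefixes of draws. We bound the expected number of such configurations for fixed $(s,t)$ and a fixed type $N$. There are only polynomially many types. Below, $H,C_1,C_2$ are evaluated at $N$.

*Case 1:* Condition 1 fails by $\delta$. By (2) and Lemma 7, the expected number of choices of $v$, $w$, and a draw beginning with $vw$ is

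$$O\big(e^{(d(s)+2\epsilon)\tau+H-C_1}\big)=O\big(e^{(2\epsilon-\delta)\tau}\big).$$

The failure of Condition 2 is treated in the same way.

*Case 2:* Condition 3 fails by $\delta$, and the two draws are different. By independence, the expected number is

$$O\big(e^{(d(s)+d(t)+4\epsilon)\tau+H-C_1-C_2}\big)=O\big(e^{(4\epsilon-\delta)\tau}\big).$$

*Case 3:* Condition 3 fails by $\delta$, and the two draws are the same. Say $u=vy$ with $y\ne\Lambda$, the other order being symmetric. Then $d(s)\le d(t)$, and $yw=wy'$ for some $y'$. Since $y^jw=w(y')^j$ for all $j$ and $|w|=k$, either of $y,y'$ determines the other and $w$. Moreover,

$$\pi_s(yw)=\pi_s(y)e^{-C_2}=e^{-C_1}\pi_{sw}(y').$$

By (1), the sum of $\pi_s(yw)$ over all possibilities is both $O(e^{-C_2})$ and $O(e^{-C_1})$. Hence the expected number is

$$O\big(e^{(d(s)+2\epsilon)\tau-(C_1+C_2)/2}\big)=O\big(e^{(2\epsilon-\delta/2)\tau}\big),$$

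where we used $H\ge0$ and $d(s)\le d(t)$.

By the first moment rule none of the cases occurs eventually, and the machine is sound.

For the converse we first make a general estimate. Let $W$ be a set of labels of walks of length $k$ from $(s,t)$ in $D'$, with $\pi_s(w)\ge\xi_1$ and $\pi_t(w)\ge\xi_2$ on $W$. Suppose a frontier has $n_1$ solitary members leading to $s$ and $n_2$ leading to $t$. Extend each $w\in W$ by fewer than $q^2$ letters to a witness $\hat w$.

Call $w$ *hit* if the continuation of a solitary $v$ leading to $s$ begins with $\hat w$. By Lemma 5, at least $\kappa|W|\min(1,n_1\xi_1)$ strings are hit, except with probability $\exp(-\kappa n_1\xi_1|W|)$. Suppose the continuation of a solitary $u$ leading to $t$ begins with a hit string $w$. Then $T(u)$ and $T(v)$ both consist of the prefixes of $w$, with equal outputs, so the input $u\hat w$ receives a wrong output. Consequently, given the solitary members,

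$$\Pr[\text{sound}]\le2\exp\big(-\kappa|W|\min(n_1\xi_1,\ n_2\xi_2,\ n_1n_2\xi_1\xi_2)\big).\tag{7}$$

Now let $0<c<c_{\rm tr}$, and take a feasible flow $\nu$ with $|\nu|>c$. By (6), $d(s)$ and $d(t)$ are positive. Shrinking $\nu$ slightly therefore makes all three conditions strict. They remain strict when $d(s),d(t)$ are replaced by slightly smaller positive $\beta_1,\beta_2$. Lemma 4 supplies $n_j\ge\kappa m^{\beta_j}$, and Lemma 7 supplies $W$ with

$$k=\tau|\nu|+o(\tau),\qquad |W|\ge e^{\tau H(\nu)-o(\tau)},\qquad \xi_j=e^{-\tau C_j(\nu)+o(\tau)}.$$

The three strict conditions make the exponent in (7) at most a negative multiple of a positive power of $m$. So eventually $k_->c\ln m$, and the theorem is proved.

## V. Applications

The simplest application is to random testing. In the *uniform setting*, $f$ is total, $|X|=b\ge2$, and $M$ is minimal and strongly connected. At each step the source stops with probability $1-\lambda$, where $0<\lambda<1$, and otherwise emits a uniformly chosen letter. The mean length is $\lambda/(1-\lambda)$.

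Let $\mu$ and $\mu'$ be the spectral radii of the unweighted adjacency matrices of $D$ and $D'$, counting parallel edges. Then $\mu$ is the growth rate of the number of *nonsynchronizing* words, which fail to send all states to one state. Likewise $\mu'$ is the growth rate of the number of *nonhoming* words, along which the observed outputs can fail to determine the final state.

**Theorem 4:** In the uniform setting, put $\gamma=\lambda\mu$ for examples and $\gamma=\lambda^2\mu'$ for traces.

*Property 1:* If $\gamma<1$, there is a constant $c$ such that $k=\lfloor c\ln m\rfloor$ is eventually exact.

*Property 2:* If $\gamma\ge1$, the probability that any $k$ is exact tends to zero.

*Property 3:* Some fixed $k$ is eventually exact if and only if $\gamma=0$.

*Proof:* Here $\alpha=\ln(b/\lambda)$. Every string extends by fewer than $q$ letters to one leading to any given state, so $d(s)=(\ln b)/\alpha$ for all $s$. Also $\max_s\rho(s)=\lambda\mu/b$.

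For flows, $C_1=C_2=\alpha|\nu|$, so Condition 3 implies the other two. The maximum of $H(\nu)/|\nu|$ over nonzero flows is $\ln\mu'$. This follows from Parry's theorem [10] that the largest entropy of a stationary Markov chain on the edges of a strongly connected graph is the logarithm of its spectral radius. Therefore

$$c_{\rm ex}=\frac1\alpha\cdot\frac{\ln b}{\ln b-\ln(\lambda\mu)},\qquad c_{\rm tr}=\frac1\alpha\cdot\frac{2\ln b}{2\ln b-\ln(\lambda^2\mu')},$$

with value zero when $\gamma=0$. Theorems 1–3 now give Property 1, Property 2 for $\gamma>1$, and the failure of every fixed $k$ when $\gamma>0$.

Suppose $\gamma=0$, so that the relevant graph is acyclic. A wrong output at $k=q^2$ would give a walk of length $k$ in that graph, by Lemma 2 for examples and as in Theorem 3 for traces. So this $k$ is always sound, and it is eventually complete.

There remains $\gamma=1$. Put $F=(\ln m)/\alpha$ and $k=\lfloor F-\sqrt{\ln F}\rfloor$. Each string of length $k$ is contributed by at most $m(\lambda/b)^k=F^{o(1)}$ draws on average. With a Poisson number of draws, these $b^k$ strings are missed independently, each with probability $m^{-o(1)}$. As in Lemma 4, it is overwhelming that one is missed. Thus $k_+<k$.

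Choose a vertex $(s,t)$ at which a nonnegative Perron eigenvector is largest. It starts at least $\mu^n$ walks of each length $n$ in $D$, or $(\mu')^n$ in $D'$, as the case requires. Extend each string of length $\lceil F\rceil$ by fewer than $q$ letters, sending about half to $s$ and the rest to $t$. This is a frontier, and it is overwhelming that it has at least $\kappa b^F$ solitary members of each kind.

For examples, $b^F\sigma_s(k+1)\ge\kappa b^{F-k}\to\infty$, so the construction in Theorem 2 succeeds with probability tending to one. For traces, apply (7) with $|W|\ge(\mu')^k$ and $\xi_1=\xi_2=(\lambda/b)^k$. Then $|W|n_j\xi_j\ge\kappa b^{F-k}\lambda^{-k}$ and $|W|n_1n_2\xi_1\xi_2\ge\kappa b^{2(F-k)}$, and both tend to infinity. In either model $k_+<k<k_-$ with probability tending to one. This completes the proof.

For parity on two letters, $\mu=2$, which gives the threshold at mean length 1 stated in Section I. As an example for traces, let $M$ count one of three letters modulo 3 and output whether the count is zero. Then $D'$ has two vertices, each with two loops and no other edges, so $\mu'=2$. This three-state machine can be recovered from large logs precisely when the mean trace length is less than $1+\sqrt2$.

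When no $k$ is exact, one may still ask how often the machine is wrong. Let $\operatorname{err}(k)$ be the probability, given $S$, that its set of outputs on a fresh draw $x$ differs from $\{f(x)\}$.

**Theorem 5:** In the uniform setting with examples, let $\lambda\mu>1$ and $F=\ln m/\ln(b/\lambda)$. Almost surely,

$$\min_k\operatorname{err}(k)=(\lambda^3\mu/b)^{F+o(F)},$$

whereas the machine that computes just $S$ has error $\lambda^{F+o(F)}$.

*Proof:* Fix a small $\eta>0$, and first take $k=\lceil(1-\eta)\tau/\alpha\rceil$. Eventually $k\le\varphi-q$, so the machine is complete and $T_0$ contains all strings of length at most $k$. By Lemma 1, $T_i$ contains all strings of length at most $k-i$. In Lemma 2 the string $v$ is deficient, so $i>k-q^2$. An input with a wrong output therefore has length greater than $2k-q^2$.

By Lemma 6, (5), and the first moment rule, there are eventually at most $e^{3\epsilon\tau}b^F(\lambda\mu/b)^k$ possibilities for its last $k$ letters. A fresh draw has length at least $2k-q^2$ and ends with a given string of length $k$ with probability $\lambda^{2k-q^2}b^{-k}$. Multiplying,

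$$\operatorname{err}(k)\le(\lambda^3\mu/b)^Fe^{O((\eta+\epsilon)F)}.$$

For the lower bound put $j=\lceil(1+\eta)\tau/\alpha\rceil$, and let $V$ be the set of strings of length $j$ that begin no draw. The expected number of draws of length at least $j$ is at most $e^\tau\lambda^j\le e^{-\eta\tau}b^j$. So eventually $|V|\ge b^j/2$.

*Case 1:* If $k\ge j$, no member of $V$ receives an output. Hence $\operatorname{err}(k)\ge\kappa\lambda^j\ge\kappa(\lambda^3\mu/b)^j$, since $\mu\le b$.

*Case 2:* If $k<j$, every wrong output of $M_S^{(j)}$ is also an output of $M_S^{(k)}$, so we count the former. Take $(s,t)$ in $D$ and the frontier as in Theorem 4. Extend the labels of the walks of length $j+1$ from $(s,t)$ to witnesses. This gives at least $\mu^j$ witnesses, each emitted with probability at least $\kappa(\lambda/b)^j$.

Put $R=b^F(\lambda\mu/b)^j$. Then $R\le\mu^j$, and for small $\eta$ it is at least a positive power of $m$, because $\lambda\mu>1$. By Lemma 5, it is overwhelming that at least $\kappa R$ of the witnesses $z$ are continuations of solitary strings leading to $s$. Those solitary strings have empty tails.

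Extend each member of $V$ by fewer than $q$ letters to a string $u$ leading to $t$. Its tail is also empty. All the inputs $uz$ are distinct and receive wrong outputs, so

$$\operatorname{err}(k)\ge\kappa\,b^jR\,(\lambda/b)^{2j}=\kappa\,b^{F-j}(\lambda^3\mu/b)^j.$$

Letting $\eta$ and $\epsilon$ tend to zero proves the first assertion. The machine that computes just $S$ has error at most $\lambda^{\varphi+1}$ and, by Case 1, at least $\kappa\lambda^j$. This proves the second.

In particular, if $M$ has no synchronizing word and $\lambda b>1$, then $\mu=b$. The best error is then the cube of the error of table lookup, up to a factor $m^{o(1)}$.

Our last application needs neither uniform letters nor strong connectivity. Suppose an acceptor is to be synthesized from members of a regular set, so that $Y=\{1\}$. There is a dead state as soon as some string is a prefix of no member.

**Corollary 1:** In the example model, suppose $M$ has a dead state, and let $P(x)$ be the probability of drawing $x$. If $\sum_xP(x)^\beta=\infty$ for some $\beta>1/2$, then eventually no $k$ is exact.

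*Proof:* Some live $s$ has $d(s)>1/2$. The proof of Lemma 4 gives $r$ and $n$ satisfying (3) for some $\beta'$ with $1/2<\beta'<1$. Then $r$ is deep and $d(r)\ge\beta'$. Each $y$ in (3) labels a closed walk, so $\pi_r(y)\ge e^{-\alpha n}$, and therefore $\sum_y\pi_r(y)\ge e^{-(1-\beta')\alpha n}$.

If $t$ is deep and dead, all concatenations of these strings label walks in $D$ from $(r,t)$. Hence $\rho(r)\ge e^{-(1-\beta')\alpha}$, and

$$c_{\rm ex}\ge\frac{\beta'}{(1-\beta')\alpha}>\frac1\alpha .$$

Theorems 1 and 2 finish the proof.

For $0<\beta\le1$, the expected number of distinct draws is at most $\sum_x\min(1,mP(x))\le m^\beta\sum_xP(x)^\beta$. So under the dead-state hypothesis, exact synthesis from large samples requires a source whose $m$ draws contain at most $m^{1/2+o(1)}$ different strings on average.

## VI. Discussion and Summary

A random sample places two demands on $k$. It must be small enough that all short strings of the domain have been seen, and large enough that rarely visited strings are not wrongly identified. Theorems 1–3 measure both demands for a fixed finite-state source, and Theorem 4 decides exactly when they are compatible in the uniform setting. The sequential learning algorithms of [2] discard long strings before constructing the machine that identifies $f$. Theorem 4 shows that this step cannot in general be replaced by any rule for choosing $k$, even a rule that knows $f$.

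The results concern the original construction, in which tails are computed once from the sample. Variants that recompute tails after merging, or merge further to obtain determinism, are not covered. Outside the uniform setting we have not decided the boundary case in which the two limiting constants are equal.
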